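# A short proof of the space-filling curve limit theorem for the probabilistic traveling salesman problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $n$ points be independent and uniform in the unit square, and let each require a visit, independently, with a fixed probability $p$. The limit theorem of Bertsimas and Howell states that the expected length of the Sierpinski curve tour, divided by $\sqrt n$, almost surely has upper limit $\beta_1\sqrt p$ and lower limit $\beta_2\sqrt p$, where $\beta_1,\beta_2$ do not depend on $p$. We derive this from one deterministic inequality about deleting a point from the tour. The proof does not assume the case $p=1$, evaluate the mean tour length, or use an exponential tail bound. It applies to independent samples from any distribution on the square, with constants depending on the distribution. For uniform points we also prove $\beta_1-\beta_2<10^{-4}$ by hand.

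**Keywords:** Probabilistic traveling salesman problem; Space-filling curves; Probabilistic analysis; Heuristics

## 1. Introduction

In the probabilistic traveling salesman problem (PTSP) of Jaillet [12], a tour $\tau$ through the points $V=\{1,\dots,n\}$ is fixed in advance. A random set $S\subseteq V$ is then revealed, and the salesman follows $\tau$, skipping the points outside $S$. If $S$ has probability $p(S)$ and the shortened tour has length $L_\tau(S)$, the cost of $\tau$ is

$$E[L_\tau]=\sum_{S\subseteq V}p(S)L_\tau(S).$$

The benchmark is the cost $E[\Sigma_{\rm TSP}]$ of re-optimization, that is, of using a shortest tour for every $S$.

Bertsimas and Howell [4] studied the tour $\tau_{\rm SF}$ obtained by sorting the points along the Sierpinski curve. The result featured in their abstract is that this tour stays close to re-optimization on uniform random points. Its precise form is their Theorem 17, and our purpose is to give that theorem a short, self-contained proof.

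The idea is as follows. Deleting a point from $\tau_{\rm SF}$ saves a nonnegative length, and the squares of these savings, summed over all points, are at most 16. This fact is used three times. It shows that the mean length varies slowly with the number of points, it bounds the variance, and it makes the cost monotone in $n$. Together these give the theorem, and the mean never has to be computed.

Section 2 reviews earlier work. Section 3 and Subsection 4.1 contain the whole proof. The remaining material covers the accompanying statements in [4]: the gap between the two constants in Subsection 4.2, and the comparison with re-optimization in Section 5. Section 6 concludes.

## 2. Review of previous results

Let $X_1,X_2,\dots$ be independent and uniform in $Q=[0,1]^2$, and write $X^{(n)}=(X_1,\dots,X_n)$.

*The limit theorem*

The heuristic is due to Bartholdi and Platzman [1]. The following is quoted in [4] from their later work [14].

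**Result 1.** With probability 1, the length of $\tau_{\rm SF}$ on $X^{(n)}$, divided by $\sqrt n$, has constant upper and lower limits $\beta_1$ and $\beta_2$. These satisfy $\beta_1-\beta_2\le 10^{-4}$.

**Result 2** ([4], Theorem 17). If each point is present independently with probability $p$, then with probability 1,

$$\limsup_{n\to\infty}\frac{E[L^n_{\tau_{\rm SF}}(X^{(n)})]}{\sqrt n}=\beta_1\sqrt p,\qquad \liminf_{n\to\infty}\frac{E[L^n_{\tau_{\rm SF}}(X^{(n)})]}{\sqrt n}=\beta_2\sqrt p. \tag{1}$$

Here $E$ averages over the set of present points only, so the quantities in (1) depend on $X^{(n)}$. No proof is written out in [4], where the reader is referred to an adaptation of the method of Platzman and Bartholdi. Applying Result 1 to the present points and averaging is not enough, since Fatou's lemma gives only one inequality for each limit.

*Earlier methods*

The closest later work known to us concerns $p=1$. Gao and Steele [11] use measure preservation and self-similarity of the curve to show that the mean length is asymptotic to $\sqrt n$ times a periodic function of $\log n$. They obtain the almost sure statement from a nearly Gaussian tail bound, proved with martingales. Charyyev [8] makes the tail bound exactly Gaussian; see also Steele [16, 17]. Our descriptions of these works and of [14] were not checked against their full texts, and no proof below relies on them.

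Our proof of (1) needs no formula or asymptotic expression for the mean, no measure preservation and no exponential tail bound. It treats $p=1$ and $p<1$ at once.

*Borrowed ideas*

The individual tools are known. Lemma 1 is the basic estimate of [1, 14], and its proof is the Pythagorean induction familiar from Newman [13]. That sorting is compatible with skipping absent points was observed in [4]. Steele [15] applied the Efron–Stein inequality [9] to the optimal tour, and squared edge lengths of space-filling curve tours are a standard device in concentration arguments [17]. Interpolating a monotone sequence between squares is classical. The simplification comes from letting the deletion inequality control the mean as well as the fluctuations.

## 3. Combinatorial properties of the heuristic

### 3.1. The Sierpinski curve

A *cell* is an isosceles right triangle, directed from one end of its hypotenuse to the other. Cut $Q$ along a diagonal into two oppositely directed cells, labeled $[0,\frac12]$ and $[\frac12,1]$. Suppose that a cell with label $I$ runs from $A$ to $B$ and has its right angle at $C$. The altitude from $C$ cuts it into a cell from $A$ to $C$ and a cell from $C$ to $B$, which we label by the left and right halves of $I$. Continue indefinitely.

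The cell $T_I$ with label $I$ has area $|I|$ and hypotenuse $2\sqrt{|I|}$, and each cell ends where the next one of its size begins. Nested cells therefore define a continuous surjection $\psi:[0,1]\to Q$ with $\psi(I)=T_I$. It sends the ends of $I$ to the ends of the hypotenuse of $T_I$, and the midpoint of $I$ to the right-angle vertex. Since $\psi(0)=\psi(1)$, we extend $\psi$ with period 1.

**Lemma 1.** *For all real $s<t$, we have $|\psi(t)-\psi(s)|^2\le4(t-s)$.*

**Proof.** By continuity we may take $s,t$ to be multiples of $2^{-j}$, with $j\ge1$. We use induction on $2^j(t-s)$. If this number is 1, the two points are the ends of a hypotenuse and equality holds.

Otherwise we choose a multiple $m$ of $2^{-j}$ in $(s,t)$. If $(s,t)$ contains a multiple of $\frac12$, let $m$ be one, so that $\psi(m)$ is a corner of $Q$. If not, let $m$ be the midpoint of the smallest dyadic interval containing $[s,t]$. In both cases $\psi(s)$ and $\psi(t)$ lie in a right angle with vertex $\psi(m)$. Hence

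$$|\psi(t)-\psi(s)|^2\le|\psi(t)-\psi(m)|^2+|\psi(m)-\psi(s)|^2\le4(t-s).\qquad\square$$

### 3.2. Deleting a point

Fix a measurable $f:Q\to[0,1]$ with $\psi(f(x))=x$, for example the least preimage. The heuristic visits the points in increasing order of $f$ and returns to the first. Ties occur only between coincident points, so they do not affect the length.

For a finite set $S$ of indices, let $L(S)$ be the length of this tour through the points indexed by $S$, with $L(S)=0$ if $|S|\le1$. Removing entries from a sorted list leaves it sorted, so $L_{\tau_{\rm SF}}(S)=L(S)$.

**Lemma 2.** *For any points in $Q$ and any finite $S$, the savings $\Delta_i=L(S)-L(S\setminus\{i\})$ satisfy*

$$\Delta_i\ge0,\qquad\sum_{i\in S}\Delta_i^2\le16. \tag{2}$$

**Proof.** Assume $|S|\ge2$, and let $u$ and $v$ precede and follow $i$ on the tour. Then $\Delta_i=d(u,i)+d(i,v)-d(u,v)$, so the triangle inequality gives $0\le\Delta_i\le2d(i,v)$. The cyclic gaps between consecutive values of $f$ add up to 1. By Lemma 1, the squared edge lengths therefore add up to at most 4. □

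## 4. Probabilistic analysis

### 4.1. The limit theorem

We write $\mathbb E$ for expectation over all sources of randomness. The only probabilistic tool is the Efron–Stein inequality, whose proof we include.

**Lemma 3.** *Let $Y_1,\dots,Y_n$ be independent. Let $W,W_1,\dots,W_n$ be bounded functions of them, where $W_i$ does not depend on $Y_i$. Then $\operatorname{Var}W\le\sum_i\mathbb E(W-W_i)^2$.*

**Proof.** Let $\mathbb E_i$ denote expectation given $Y_1,\dots,Y_i$. The differences $D_i=\mathbb E_iW-\mathbb E_{i-1}W$ are orthogonal and add up to $W-\mathbb EW$. Put $G_i=\mathbb E_i(W-W_i)$. Independence gives $\mathbb E_iW_i=\mathbb E_{i-1}W_i$, so $D_i=G_i-\mathbb E_{i-1}G_i$. Thus $\mathbb ED_i^2\le\mathbb EG_i^2\le\mathbb E(W-W_i)^2$. □

**Theorem 4.** *Let $X_1,X_2,\dots$ be independent with any common distribution on $Q$, and let each be present independently with a fixed probability $p\in(0,1]$. Put $a_m=\mathbb EL(\{1,\dots,m\})$. Then with probability 1,*

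$$E[L^n_{\tau_{\rm SF}}(X^{(n)})]=a_{\lfloor np\rfloor}+o(\sqrt n). \tag{3}$$

*Consequently (1) holds with the finite constants $\beta_1=\limsup a_m/\sqrt m$ and $\beta_2=\liminf a_m/\sqrt m$, which do not depend on $p$.*

**Proof.** Let $\xi_i$ indicate that point $i$ is present, and let $S_n=\{i\le n:\xi_i=1\}$. The left side of (3) is

$$Z_n=\mathbb E[L(S_n)\mid X^{(n)}].$$

Write $a(x)=a_{\lfloor x\rfloor}$ for real $x\ge0$.

*The mean.* For $S=\{1,\dots,k\}$, each saving $\Delta_i$ has expectation $a_k-a_{k-1}$. By (2) and the Cauchy–Schwarz inequality, the $k$ savings add up to at most $4\sqrt k$. Hence

$$0\le a_k-a_{k-1}\le4/\sqrt k\le8\big(\sqrt k-\sqrt{k-1}\big).$$

Summing, and using $0\le\sqrt x-\sqrt{\lfloor x\rfloor}\le1$, we obtain

$$|a(x)-a(y)|\le8\,|\sqrt x-\sqrt y|+8. \tag{4}$$

The number $K=|S_n|$ is binomial, and $\mathbb EZ_n=\mathbb Ea(K)$. Also $\mathbb E|\sqrt K-\sqrt{np}|\le\mathbb E|K-np|/\sqrt{np}\le1$. Thus (4) gives

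$$|\mathbb EZ_n-a(np)|\le16. \tag{5}$$

*The variance.* Apply Lemma 3 with $Y_i=(X_i,\xi_i)$, $W=L(S_n)$ and $W_i=L(S_n\setminus\{i\})$. By (2), $\operatorname{Var}W\le16$. Since $Z_n$ is a conditional expectation of $W$, also $\operatorname{Var}Z_n\le16$. With (5), the error $R_n=Z_n-a(np)$ satisfies

$$\mathbb ER_n^2\le16+16^2.$$

*Convergence.* The series $\sum_j(R_{j^2}/j)^2$ has finite expectation, so $R_{j^2}/j\to0$ with probability 1. Because savings are nonnegative, both $Z_n$ and $a(np)$ are nondecreasing in $n$. By (4), the latter grows by at most 16 between consecutive squares. Therefore

$$R_{j^2}-16\le R_n\le R_{(j+1)^2}+16\qquad\text{for }j^2\le n\le(j+1)^2,$$

which proves (3).

Finally, $\lfloor np\rfloor$ runs through all the positive integers in order, and $\lfloor np\rfloor/n\to p$. So $a_{\lfloor np\rfloor}/\sqrt n$ has upper limit $\beta_1\sqrt p$ and lower limit $\beta_2\sqrt p$. Both are finite by (4). □

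For uniform points, the case $p=1$ identifies these constants with those of Result 1 and proves its first assertion. Result 2 is thus proved in full, the case $p=0$ being trivial.

### 4.2. The gap between the constants

The numerical assertion of Result 1 is not needed for Theorem 4. We prove it so that nothing about the heuristic has to be quoted. Here we do use self-similarity, in the manner of [11, 14]. The damping of periodic terms by the gamma function is familiar from Mellin analysis [10].

A uniform point $X$ almost surely avoids all cell boundaries, and then $f(X)\in I$ exactly when $X\in T_I$. Since $T_I$ has area $|I|$,

$$f(X)\text{ is uniform on }[0,1]. \tag{6}$$

**Proposition 5.** *For the uniform distribution on $Q$, we have $\beta_1-\beta_2<10^{-4}$.*

**Proof.** Put

$$h(t)=t^{-1/2}\int_0^1|\psi(s+t)-\psi(s)|\,ds.$$

By Lemma 1, $0\le h\le2$. An ordered pair of points forms an edge when no other value of $f$ falls in the arc from the first to the second. Hence (6) gives, for $n\ge2$,

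$$a_n=n(n-1)\int_0^1h(t)\sqrt t\,(1-t)^{n-2}\,dt. \tag{7}$$

Let $0<t\le\frac12$. The curve consists of two congruent halves, and also of four quarters, each a copy of a half scaled by $1/\sqrt2$. The arcs $[s,s+t]$ lying within a half therefore contribute to $h(t)$ exactly what the arcs $[s,s+t/2]$ lying within a quarter contribute to $h(t/2)$. In each case the remaining $s$ have measure $2t$ and contribute between 0 and $4t$. Thus $|h(t)-h(t/2)|\le4t$.

It follows that $H(t)=\lim_jh(2^{-j}t)$ exists and is continuous for $t>0$. It satisfies $0\le H\le2$ and $H(2t)=H(t)$, and $|h(t)-H(t)|\le8t$ for $t\le\frac12$. Substitute $t=u/n$ in (7). Since $(1-u/n)^{n-2}\le e^{-u/2}$ for $n\ge4$ and $0\le u\le n$, dominated convergence gives

$$\frac{a_n}{\sqrt n}-\Phi(\ln n)\to0,\qquad\text{where}\quad\Phi(x)=\int_0^\infty H(ue^{-x})\sqrt u\,e^{-u}\,du.$$

The function $\Phi$ is continuous with period $\ln2$. Put $\omega=2\pi/\ln2>9$. By Fubini's theorem, the $k$-th Fourier coefficient of $\Phi$ is $c_k\Gamma(\frac32-i\omega k)$, where $c_k$ is that of $H(e^{-x})$. Since $|H-1|\le1$, we have $|c_k|\le1$ for $k\ne0$.

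The identity $|\Gamma(\frac32+iy)|^2=\pi(\frac14+y^2)/\cosh\pi y$ gives

$$|\Gamma(\tfrac32\pm iy)|\le2.55\,y\,e^{-\pi y/2}\qquad(y\ge9).$$

The right side is decreasing on this range, and $e^{-9\pi/2}<10^{-6}$. So the coefficients with indices $\pm k$, $k\ge1$, have modulus at most $23k\cdot10^{-6k}$. Therefore

$$\beta_1-\beta_2\le\max\Phi-\min\Phi\le4\sum_{k\ge1}23k\cdot10^{-6k}<10^{-4}.\qquad\square$$

## 5. Relationship with the re-optimization strategy

Let $L^*(S)$ be the length of a shortest tour through $S$.

### 5.1. Random points

The benchmark enters through the theorem of Beardwood, Halton and Hammersley [2]: for independent uniform points in $Q$, $L^*(\{1,\dots,n\})/\sqrt n$ converges almost surely to a constant $\beta_{\rm TSP}>0$.

**Corollary 6.** *For independent uniform points, each present independently with a fixed probability $p\in(0,1]$, the ratio $E[L_{\tau_{\rm SF}}]/E[\Sigma_{\rm TSP}]$ almost surely has upper limit $\beta_1/\beta_{\rm TSP}$ and lower limit $\beta_2/\beta_{\rm TSP}$.*

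**Proof.** For $|S|\ge2$, let $v$ follow $i$ on the heuristic tour of $S$. Shortcutting gives $L^*(S)\ge L^*(S\setminus\{i\})$. A detour from $v$ to $i$ and back gives $L^*(S)\le L^*(S\setminus\{i\})+2d(i,v)$. Thus $L^*$ also satisfies (2).

The proof of Theorem 4 used only (2) and the fact that the length does not depend on the labeling of the points. It therefore applies to $L^*$. Taking $p=1$ shows that both constants for $L^*$ equal $\beta_{\rm TSP}$, and so $E[\Sigma_{\rm TSP}]/\sqrt n\to\beta_{\rm TSP}\sqrt p$ almost surely (compare [5]). Combine this with (1). □

The figure of about 25% in [4] rests on the numerical estimates $\beta_i\approx0.956$ and $\beta_{\rm TSP}\approx0.765$, which we do not prove. The later estimate $\beta_{\rm TSP}\approx0.712$ [7] makes the excess about one third, in agreement with [6].

### 5.2. The worst case

The worst-case companion of the limit theorem, Theorem 16 of [4], also follows quickly from Lemma 1 and (6). The argument is essentially that of [14], and we claim no novelty for it. The logarithmic order cannot be improved [3].

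**Proposition 7.** *For any $n$ points in $Q$ and any probabilities $p(S)$,*

$$E[L_{\tau_{\rm SF}}]\le16\pi(1+\ln n)\,E[\Sigma_{\rm TSP}].$$

**Proof.** Fix $S$, and suppose that the $k$-th longest edge of its heuristic tour has length $r>0$. Let $N$ be the set of points of $Q$ within distance $r$ of $S$. By Lemma 1, each of the $k$ longest edges spans a parameter arc of length at least $r^2/4$, and $\psi$ maps the initial part of that length into $N$. These arcs do not overlap, so (6) gives $kr^2/4\le\operatorname{area}(N)$.

Since $L^*(S)\ge2r$, we can place at most $L^*(S)/r$ marks on a shortest tour, spaced at most $2r$ apart. Discs of radius $2r$ about the marks cover $N$, so $\operatorname{area}(N)\le4\pi rL^*(S)$. Hence $r\le16\pi L^*(S)/k$. Sum over $k$ and average over $S$. □

## 6. Concluding remarks

The factor $\sqrt p$ in the theorem of Bertsimas and Howell does not depend on the fine structure of the Sierpinski curve, or on uniform sampling. It arises for any bounded measurable length function that is independent of labeling and satisfies the deletion inequality (2). In particular, the proof of Theorem 4 applies, with different numerical constants, to every closed curve filling the square that is Hölder continuous with exponent $\frac12$. Self-similarity is needed only to show how close $\beta_1$ is to $\beta_2$.
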